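# Discoordination of Random Variables, and the Optimal Rate of Large Coded Caching Systems with Coordinated Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper has two parts. The first develops substitutes, for arbitrary finite random variables, for two tools of linear information theory: the coordination of two subspaces, and the greedy filtration of a family of subspaces.

The second concerns zero-error coded caching in which each cache holds a fixed fraction $\mu$ of the library. We attach to each decoder a number, its *discoordination*. It vanishes if the decoder finds its file as the unique solution $w$ of an equation $f(\text{signal},w)=g(\text{cache},w)$, where $f,g$ are arbitrary functions. We prove that for every $\epsilon>0$ there are $K_0,N_0,\delta$ with the following property. If there are at least $N_0$ files, and at least $K_0$ users have average discoordination at most $\delta$ times the file size, then the rate is at least $(1-\mu)/\mu-\epsilon$. The caches and signals may be arbitrary non-linear functions of the library. Hence the Maddah-Ali–Niesen scheme is optimal in this class as the numbers of users and files tend to infinity.

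We reach the same limit for arbitrary decoders when the caches satisfy a Shearer-type inequality. We do not settle the case where neither hypothesis holds.

## 1. Introduction

Friedman and Tootooni [FT] proved that three subspaces of a vector space satisfy

$$I(A;B;C)=\dim(A\cap B\cap C)-\mathrm{DisCoord}(A,B,C),\tag{1.1}$$

where the last term is non-negative. They used related formulas to bound linear coded caching schemes with three users and three files. They ended by asking whether (1.1) has an analog for non-linear random variables.

We give such an analog and use the idea behind it on a basic question of coded caching: can any scheme improve on that of Maddah-Ali and Niesen [MN] in a large system? We show that the answer is no, provided that one consequence of linearity holds approximately. That consequence concerns a single pair of random variables at a time, namely a signal and a cache.

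### 1.1. Main Results on Random Variables

Suppose that $W$ is a function of $X$ and $Z$. A *witness* is a random variable $V$ which, together with $W$, confines $(X,Z)$ to a rectangle on which the decoded value is constant. The *discoordination* $\mathrm{Dis}(X,Z;W)$ is the infimum, over witnesses, of

$$I(V;X\mid Z,W)+I(V;Z\mid X,W).$$

It is zero for linear random variables. It is also zero whenever $W=\phi(X)\psi(Z)$ in some group, for arbitrary functions $\phi,\psi$. In general it is at most the amount by which Wyner's common information of $X,Z$ given $W$ exceeds $I(X;Z\mid W)$.

The greedy algorithm of [FT] sorts a vector space into layers, according to how many of the given subspaces contain a vector. We replace these layers by a chain of auxiliary random variables, called *stable contexts*. Theorem 4.4 bounds the entropy of a random variable by a sum over the layers. Theorem 5.1 shows that, in any large family of random variables, one chain nearly serves many disjoint subfamilies at once.

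### 1.2. Rough Description of the Results on Coded Caching

A server holds $N$ independent files of equal size, and we measure entropy in files. Each of $K$ users stores a function $Z_k$ of the files, of entropy at most $\mu N$. User $k$ then requests file $W_{d_k}$. The server broadcasts one signal $X_{\mathbf d}$, from which each user must recover the requested file with the help of its cache. The *rate* $R$ is the entropy of the signal.

As $K\to\infty$, the rate of the scheme of [MN] tends to $(1-\mu)/\mu$. We prove two lower bounds, both for fixed $\mu$ and large $N$.

1. If sufficiently many users have decoders of sufficiently small discoordination, then $R\ge(1-\mu)/\mu-\epsilon$ (Theorem 6.2). Nothing else is assumed about the caches or the signals.
2. For arbitrary decoders, $R\ge(1-\mu)/\alpha-\epsilon$ if sufficiently many small groups of caches satisfy a Shearer-type inequality with constant $\alpha$ (Theorem 6.4). If $1/\mu$ is an integer and any $1/\mu$ caches are independent, this applies with $\alpha=\mu$.

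Both bounds hold even for the rate averaged over uniformly random demands. By the first, if a scheme with many files improves on $(1-\mu)/\mu$ by a fixed amount, then all but a bounded number of its users have discoordination proportional to the file size.

These results fall short of a bound for all schemes. They are also asymptotic, and do not determine the trade-off for any particular $N$ and $K$.

### 1.3. Historical Context

For uncoded caches the optimal rate is known [WTP, YMA1]. For unrestricted schemes, Yu, Maddah-Ali and Avestimehr [YMA2] determined it within a factor of $2.00884$. For fixed $K$ and $N\to\infty$ they determined it exactly when $\mu K\le1$ or $\mu K\ge\lceil(K-3)/2\rceil$. With many users this covers $\mu\ge1/2$. For small $\mu$ their general bound is about $1/(2\mu)$, half of the achievable rate.

Bounds that use linearity have been obtained for $N=K=3$ by Tian [T], in [FT], and by Cao and Xu [CX]; see [Tu] for a recent discussion. They rely on the existence of common information in the sense of Gács and Körner [GK], a method that goes back to [HRSV].

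Several ingredients of our proof come from elsewhere.

- Conditionally independent copies are the device behind the inequality of Zhang and Yeung [ZY].
- Stable contexts are optimal auxiliary variables for the Gray–Wyner system [GW], obtained from concave envelopes as in [Na]. A chain of them imitates the Harder–Narasimhan filtration [HN].
- The choice of scale in Theorem 5.1 is the usual pigeonhole argument for regularity lemmas; see [Ta].
- The cost of a witness has the form of internal information cost [BBCR], and is related to the region of tension of [PP].

### 1.4. Organization of the Rest of this Article

Section 2 fixes notation. Section 3 introduces discoordination and witnesses. Section 4 introduces stable contexts and proves the greedy inequality. Section 5 constructs contexts that serve many groups of users. Section 6 states the theorems on coded caching, Section 7 proves them, and Section 8 discusses what remains open.

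## 2. Basic Notation and Conventions

### 2.1. Refinements and Copies

All random variables take finitely many values, and we extend the probability space whenever we need a new one. We write $[n]=\{1,\dots,n\}$, and $\operatorname{avg}_{k\in J}$ for the average over a finite non-empty set $J$. Logarithms have base $2^F$ for a fixed real $F>0$, so the unit of entropy is $F$ bits.

We write $A\preceq C$ if $A$ is a function of $C$. A *copy of $C$ over $A$* is a new random variable $C^*$ such that $(A,C^*)$ has the law of $(A,C)$, and $C^*$ is conditionally independent, given $A$, of all earlier random variables.

### 2.2. Functional Representation

We use the strong functional representation lemma of Li and El Gamal [LE].

**Lemma 2.1.** Let $Y,T,V$ be random variables, and put $I=I(Y;V\mid T)$. There are a random variable $\rho$, independent of $(Y,T)$, and a function $\tilde V$ of $(Y,T,\rho)$, such that $(Y,T,\tilde V)$ has the law of $(Y,T,V)$ and

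$$H(\tilde V\mid T,\rho)\le I+\frac{\log_2(FI+1)+4}{F}.$$

The conditional form follows from the case of constant $T$ by treating each value of $T$ separately and using the concavity of the logarithm.

## 3. Discoordination of Random Variables

### 3.1. Three Random Variables

This subsection explains the idea of the proof; its results are not quoted later. Recall that $I(A;B;C)=I(A;B)-I(A;B\mid C)$. Let $C^*$ be a copy of $C$ over $A$, and define $\mathrm{DisCoord}(A,B,C)$ by

$$I(A;B;C)=I(C^*;B)-\mathrm{DisCoord}(A,B,C).\tag{3.1}$$

If $A,B,C$ are linear, then $C^*$ consists of $A\cap C$ and independent noise. Hence $I(C^*;B)$ is the entropy of $A\cap B\cap C$, and (3.1) becomes (1.1).

Call $A,B$ *coordinated* if there is a $V$ with $V\preceq A$, $V\preceq B$ and $I(A;B\mid V)=0$. Two linear random variables are always coordinated.

**Proposition 3.1.** If $A,B$ are coordinated, then $\mathrm{DisCoord}(A,B,C)\ge0$ for every $C$.

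*Proof.* We have $I(A;B)=H(V)$ and $I(A;B\mid C)\ge H(V\mid C)$. Therefore

$$I(A;B;C)\le I(V;C)=I(V;C^*)\le I(B;C^*).\qquad\square$$

**Example 3.2.** The hypothesis cannot be dropped. Let $A$ be a uniform bit, and let $B=C$ be $A$ flipped with probability $1/4$. With $h$ the binary entropy, $I(A;B;C)=1-h(1/4)$ bits, whereas $I(C^*;B)=1-h(3/8)$ bits.

In our application, $A$ is a signal, $B$ is a cache, and $C$ is an auxiliary variable about which we know very little. The copy $C^*$ does not depend on $B$, so one copy serves all the caches.

### 3.2. Witnesses

We need less than the coordination of a signal and a cache. Only the part of their mutual information that is used in decoding has to be common information.

**Definition 3.3.** Let $W$ be a function of $(X,Z)$. A random variable $V$ is a *witness* for $(X,Z;W)$ if there is a function $\mathrm{dec}$ such that $\mathrm{dec}(x,z)=w$ whenever, for some $v$,

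$$P(X=x,V=v,W=w)>0\quad\text{and}\quad P(Z=z,V=v,W=w)>0.$$

For a further random variable $S$, put

$$\mathrm{Dis}(X,Z;W\mid S)=\inf_V\bigl[I(V;X\mid Z,W,S)+I(V;Z\mid X,W,S)\bigr],$$

where $V$ ranges over witnesses. We omit $S$ when it is constant.

Witnesses always exist; for example, $V=Z$ is one.

**Example 3.4 (Equality tests).** Suppose that $f(X,W)=g(Z,W)$, and that for each pair $(x,z)$ at most one $w$ satisfies $f(x,w)=g(z,w)$. Then $V=f(X,W)$ is a witness, and $\mathrm{Dis}(X,Z;W)=0$.

This covers $W=\phi(X)\psi(Z)$ in any finite group: take $f(x,w)=\phi(x)$ and $g(z,w)=w\,\psi(z)^{-1}$. In particular it covers linear decoding over any finite field. No structure is required of $\phi$ and $\psi$, or of the way $X$ and $Z$ are computed.

**Example 3.5 (Wyner's common information).** If $I(X;Z\mid V,W)=0$, then the two conditions in Definition 3.3 imply $P(x,z,v,w)>0$. So $V$ is a witness. By the chain rule its cost is

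$$I(V;X,Z\mid W)-I(X;Z\mid W).$$

The infimum of the first term over such $V$ is Wyner's common information [W] of $X,Z$ given $W$. So $\mathrm{Dis}(X,Z;W)$ is at most the gap between that quantity and $I(X;Z\mid W)$.

**Example 3.6.** Suppose that $W=aX+b$ in a finite field, where $Z=(a,b)$. Then $V=(a,b)$ shows that $\mathrm{Dis}(X,Z;W\mid a)=0$. This is the purpose of $S$: it allows a decoder to use coefficients that depend on the data.

### 3.3. Two Lemmas on Witnesses

The first lemma holds under arbitrary conditioning, because Definition 3.3 refers only to supports.

**Lemma 3.7.** If $V$ is a witness for $(X,Z;W)$, then for every random variable $C$,

$$H(W\mid Z,C)\le I(X;V,W\mid C).$$

*Proof.* Let $p_c$ be the law of $X$ given $C=c$, and put $E_{v,w}=\{x:P(x,v,w)>0\}$. The law of $X$ given $(V,W,C)=(v,w,c)$ is supported on $E_{v,w}$. Its divergence from $p_c$ is therefore at least $-\log p_c(E_{v,w})$. Averaging gives

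$$I(X;V,W\mid C)\ge\mathbb E\bigl[-\log p_C(E_{V,W})\bigr].$$

Put $q(w\mid z,c)=p_c\{x:\mathrm{dec}(x,z)=w\}$, which is a probability distribution in $w$. Almost surely, every $x\in E_{V,W}$ has $\mathrm{dec}(x,Z)=W$. So $p_C(E_{V,W})\le q(W\mid Z,C)$. Finally, Gibbs' inequality gives $\mathbb E[-\log q(W\mid Z,C)]\ge H(W\mid Z,C)$. $\square$

**Lemma 3.8.** Put $T=(W,S)$. Let $V$ be a witness, and let $c=I(V;X\mid Z,T)+I(V;Z\mid X,T)$. Then there is a witness $V'\preceq(X,Z,T)$ with

$$H(V'\mid X,T)+H(V'\mid Z,T)\le c+2\tau,\qquad \tau=\frac{\log_2\bigl(F(H(X)+c)+1\bigr)+4}{F}.$$

*Proof.* Apply Lemma 2.1 with $Y=(X,Z)$. Since $I(X,Z;V\mid T)\le H(X)+c$, we get

$$H(\tilde V\mid T,\rho)\le I(X,Z;V\mid T)+\tau.$$

As $\rho$ is independent of $(X,T)$, we have

$$I(\tilde V;X\mid T,\rho)=I(\tilde V,\rho;X\mid T)\ge I(V;X\mid T).$$

Subtracting gives $H(\tilde V\mid X,T,\rho)\le I(V;Z\mid X,T)+\tau$. The same holds with $X$ and $Z$ exchanged.

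Add the two inequalities, and fix a value of $\rho$ for which the left-hand side is at most its mean. Let $V'$ be the resulting function of $(X,Z,T)$. The support of $(X,Z,W,V')$ lies in that of $(X,Z,W,V)$, so $V'$ is a witness. $\square$

## 4. Stable Contexts and a Greedy Inequality

In this section and the next, $\mathbf W$ is any random variable with $H(\mathbf W)=N>0$, and $Z_1,\dots,Z_K$ are any functions of $\mathbf W$. A *context* is a random variable jointly distributed with $\mathbf W$. We think of it as information that has been made public.

### 4.1. Stable Contexts

For a context $C$, a non-empty $J\subset[K]$ and $\theta\ge0$, put

$$\omega(C)=\frac{H(\mathbf W\mid C)}{N},\qquad z_J(C)=\operatorname*{avg}_{k\in J}\frac{H(Z_k\mid C)}{N},\qquad g_{J,\theta}(C)=\theta\,\omega(C)-z_J(C).$$

Then $0\le z_J\le\omega\le1$. For $A\preceq C$ we have

$$g_{J,\theta}(C)-g_{J,\theta}(A)=\frac1N\Bigl[\operatorname*{avg}_{k\in J}I(C;Z_k\mid A)-\theta\,I(C;\mathbf W\mid A)\Bigr]\ge-\theta\bigl(\omega(A)-\omega(C)\bigr).\tag{4.1}$$

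**Definition 4.1.** A context $C$ is *$(J,\theta)$-stable* if every random variable $Q$ satisfies

$$\operatorname*{avg}_{k\in J}I(Q;Z_k\mid C)\le\theta\,I(Q;\mathbf W\mid C).$$

By (4.1), this says that no refinement of $C$ increases $g_{J,\theta}$.

**Example 4.2.** Let $\mathbf W$ consist of independent bits, and let each $Z_k$ be a subset of them. By Shearer's lemma [CGFS], the set of bits lying in more than $\theta|J|$ of the $Z_k$, $k\in J$, is a stable context. For a coordinated family these sets are the spaces $S_i$ of the greedy algorithm in [FT].

**Lemma 4.3.** For every context $A$, some $Q$ maximizes $g_{J,\theta}(A,Q)$. For this $Q$, the context $(A,Q)$ is $(J,\theta)$-stable, and $g_{J,\theta}(A,Q)\ge g_{J,\theta}(A)$.

*Proof.* For a law $p$ on the values of $\mathbf W$, let $\gamma(p)$ be $\theta H(\mathbf W)-\operatorname{avg}_{k\in J}H(Z_k)$, computed under $p$. Then $Ng_{J,\theta}(C)$ is the mean of $\gamma$ over the conditional laws of $\mathbf W$ given $C$. Choosing $Q$ amounts to writing each conditional law given $A=a$ as a finite mixture.

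The function $\gamma$ is continuous on a compact simplex, so the convex hull of its graph is compact. By Carathéodory's theorem, the highest point of this hull above a given law is a finite mixture of points of the graph. Hence the maximum is attained.

A refinement of $(A,Q)$ is a refinement of $A$, which gives stability. Comparison with constant $Q$ gives the last claim. $\square$

### 4.2. The Greedy Inequality

**Theorem 4.4.** Let $C^0\preceq C^1\preceq\dots\preceq C^L$ be contexts with $\mathbf W\preceq C^L$. Suppose that $C^r$ is $(J,\theta_r)$-stable for $0\le r<L$, where $\theta_r>0$. Let $V_k\preceq Y\preceq\mathbf W$ for $k\in J$, and put

$$v_r=\operatorname*{avg}_{k\in J}H(V_k\mid C^r),\qquad e=\operatorname*{avg}_{k\in J}H(V_k\mid Z_k,C^0).$$

Then

$$H(Y\mid C^0)\ge\sum_{r=0}^{L-1}\frac{v_r-v_{r+1}-e}{\theta_r}.$$

*Proof.* Fix $r$, and let $Q$ be a copy of $C^{r+1}$ over $(Y,C^r)$. Since $Y\preceq\mathbf W$ and $I(Q;\mathbf W\mid Y,C^r)=0$,

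$$I(Q;\mathbf W\mid C^r)=I(Q;Y\mid C^r)=H(Y\mid C^r)-H(Y\mid C^{r+1}).$$

Since $V_k\preceq Y$, the triples $(V_k,C^r,Q)$ and $(V_k,C^r,C^{r+1})$ have the same law. Hence

$$H(V_k\mid C^r)-H(V_k\mid C^{r+1})=I(Q;V_k\mid C^r)\le I(Q;Z_k\mid C^r)+H(V_k\mid Z_k,C^0).$$

Average over $k\in J$ and use the stability of $C^r$:

$$v_r-v_{r+1}\le\theta_r\bigl(H(Y\mid C^r)-H(Y\mid C^{r+1})\bigr)+e.$$

Divide by $\theta_r$ and sum over $r$. $\square$

## 5. Contexts that Serve Many Groups at Once

### 5.1. A Regularity Theorem

**Theorem 5.1.** Let $L,B\ge2$ be integers, let $0<\eta\le1$, and put $\alpha_r=1-r/L$. There is a $K_0=K_0(L,B,\eta)$ with the following property. Among any $K_0$ of the indices there are disjoint non-empty sets $J_1,\dots,J_B$, and there are contexts

$$U_0\preceq U_1\preceq\dots\preceq U_L,\qquad U_0\text{ constant},\quad\mathbf W\preceq U_L,$$

such that for every $b\in[B]$:

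1. $g_{J_b,\alpha_r}(C)\le g_{J_b,\alpha_r}(U_r)+\eta$ for $0\le r<L$ and every $C\succeq U_r$;
2. $g_{J_b,\alpha_r}(U_{r-1})\le g_{J_b,\alpha_r}(U_r)+\eta$ for $1\le r\le L$.

*Proof.* Put $\lambda=\eta/4$, $m=\lceil6B/(\eta\lambda^L)\rceil$ and $K_0=B^m$. For a chain $\mathbf U=(U_1\preceq\dots\preceq U_{L-1})$, put

$$\Phi_J(\mathbf U)=\sum_{r=1}^{L-1}\lambda^r g_{J,\alpha_r}(U_r),\qquad G(J)=\sup_{\mathbf U}\Phi_J(\mathbf U).$$

Both lie in $[-1,1]$. Let $\bar G(\kappa)$ be the mean of $G(J)$ over the $\kappa$-subsets of the $K_0$ indices. The $m$ differences $\bar G(B^i)-\bar G(B^{i+1})$, $0\le i<m$, have sum at most $2$. So $\bar G(\kappa)-\bar G(B\kappa)\le2/m$ for some $\kappa=B^i$.

Choose a random $B\kappa$-set $J$, and split it at random into $\kappa$-sets $J_1,\dots,J_B$. For some outcome,

$$\operatorname*{avg}_{b}G(J_b)-G(J)\le2/m.$$

Fix this outcome, and choose $\mathbf U$ with $\Phi_J(\mathbf U)\ge G(J)-1/m$. Since $\Phi_J=\operatorname{avg}_b\Phi_{J_b}$, the non-negative numbers $G(J_b)-\Phi_{J_b}(\mathbf U)$ have mean at most $3/m$. Therefore

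$$G(J_b)-\Phi_{J_b}(\mathbf U)\le3B/m\le\eta\lambda^L/2\qquad\text{for every }b.\tag{5.1}$$

Let $U_0$ be constant and $U_L=(U_{L-1},\mathbf W)$.

Claim (1) for $r=0$ follows from (4.1), because $\alpha_0=1$ and $Z_k\preceq\mathbf W$. For $r\ge1$, replace $U_s$ by $(U_s,C)$ for all $s\ge r$. The result is again a chain. By (4.1), each term of $\Phi_{J_b}$ with $s>r$ drops by at most $\lambda^s$. So (5.1) gives

$$\lambda^r\bigl(g_{J_b,\alpha_r}(C)-g_{J_b,\alpha_r}(U_r)\bigr)\le\eta\lambda^L/2+2\lambda^{r+1}\le\eta\lambda^r.$$

Claim (2) for $r=L$ holds because $\alpha_L=0$ and $z_{J_b}(U_L)=0$. For $r<L$, replace $U_r$ by $U_{r-1}$. This leaves a chain and changes only one term, so (5.1) again applies. $\square$

### 5.2. Small Stable Refinements

The error in Theorem 5.1 corresponds to entropy $\eta N$, which is far larger than a signal. So we need exact stability. The next lemma restores it at little cost, even after some further variables have been made public.

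**Lemma 5.2.** Let $J_1,\dots,J_B$ be non-empty sets of indices, let $U_0\preceq\dots\preceq U_{\ell-1}$ be contexts, and let $\alpha_0,\dots,\alpha_{\ell-1}\in[0,1]$. Suppose that

$$g_{J_b,\alpha_r}(C)\le g_{J_b,\alpha_r}(U_r)+\eta\qquad\text{for all }b,\ r\text{ and }C\succeq U_r.\tag{5.2}$$

Let $L\ge1$, and let $P_1,\dots,P_B$ be functions of $\mathbf W$ with $H(P_1,\dots,P_B)\le\sigma N$. Then there are contexts $C_b^r$, for $0\le b\le B$ and $0\le r<\ell$, such that:

1. $C_0^r=U_r$, the contexts increase under $\preceq$ in both $b$ and $r$, and $P_b\preceq C_b^0$;
2. for $b\ge1$, $C_b^r$ is $(J_b,\alpha_r+1/L)$-stable;
3. $I(\mathbf W;C_b^r\mid U_r)\le\xi N$, where $\xi=(L+1)^{B\ell}(\eta+\sigma)$;
4. the construction of $C_b^r$ does not depend on the choice of $P_{b+1},\dots,P_B$.

*Proof.* Put $C_0^r=U_r$ and $C_b^{-1}=P_b$. Treat the pairs $(b,r)$ with $b\ge1$ in lexicographic order. At $(b,r)$, put

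$$A_b^r=(C_{b-1}^r,C_b^{r-1}).$$

Apply Lemma 4.3 to $A_b^r$, with $J=J_b$ and $\theta=\alpha_r+1/L$. Generate the resulting variable $Q_b^r$ from $(\mathbf W,A_b^r)$ using fresh randomness, and put $C_b^r=(A_b^r,Q_b^r)$. Claims (1), (2) and (4) follow at once.

For (3), let $s_i=I(\mathbf W;Q_b^r\mid A_b^r)/N$, where $(b,r)$ is the $i$-th pair. Put $e_i=\sigma+s_1+\dots+s_i$.

Suppose that $D\succeq A_b^r$ is a function of $\mathbf W$, the given contexts, and the variables generated before $Q_b^r$. Because the randomness is fresh,

$$I(\mathbf W;Q_b^r\mid D)\le I(\mathbf W,D;Q_b^r\mid A_b^r)=s_iN.\tag{5.3}$$

The context $C_b^r$ is equivalent to the tuple consisting of $U_r$, of $P_1,\dots,P_b$, and of the $Q_{b'}^{r'}$ with $b'\le b$ and $r'\le r$. Omitting $Q_b^r$ gives $A_b^r$. Apply the chain rule, taking the $P$'s first and then the $Q$'s in lexicographic order. By (5.3),

$$I(\mathbf W;A_b^r\mid U_r)\le e_{i-1}N,\qquad I(\mathbf W;C_b^r\mid U_r)\le e_iN.\tag{5.4}$$

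Write $g=g_{J_b,\alpha_r}$. By Lemma 4.3, $g+\omega/L$ does not decrease from $A_b^r$ to $C_b^r$. Hence

$$g(C_b^r)-g(A_b^r)\ge s_i/L.$$

On the other hand, $g(C_b^r)\le g(U_r)+\eta$ by (5.2), and $g(A_b^r)\ge g(U_r)-e_{i-1}$ by (4.1) and (5.4). So $s_i\le L(\eta+e_{i-1})$, that is,

$$\eta+e_i\le(L+1)(\eta+e_{i-1}).$$

There are $B\ell$ steps and $e_0=\sigma$, so (3) follows from (5.4). $\square$

## 6. Coded Caching: Definitions and Main Theorems

**Definition 6.1.** Let $W_1,\dots,W_N$ be independent and uniform on a finite set of size $2^F$, and put $\mathbf W=(W_1,\dots,W_N)$. Thus $H(W_n)=1$ and $H(\mathbf W)=N$. A *scheme with $K$ users and memory fraction $\mu$* consists of functions $Z_k$, $k\in[K]$, and $X_{\mathbf d}$, $\mathbf d\in[N]^K$, of $\mathbf W$ such that

$$H(Z_k)\le\mu N,\qquad W_{d_k}\preceq(X_{\mathbf d},Z_k).$$

Its *average rate* is $R=\mathbb E_{\mathbf d}H(X_{\mathbf d})$, where $\mathbf d$ is uniform on $[N]^K$.

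A lower bound on $R$ is also a lower bound on the worst-case rate, and on the length of the signals. None of the constants below depends on $F$.

### 6.1. Arbitrary Caches, Nearly Coordinated Decoders

**Theorem 6.2.** For all $0<\mu<1$ and $\epsilon>0$ there are $K_0$, $N_0$ and $\delta>0$ such that the following holds. Consider a scheme with $N\ge N_0$ files and memory fraction $\mu$. Suppose that for at least $K_0$ users $k$ there are functions $S_{k,1},\dots,S_{k,N}$ of $\mathbf W$, each of entropy at most $\delta N$, with

$$\mathbb E_{\mathbf d}\,\mathrm{Dis}\bigl(X_{\mathbf d},Z_k;W_{d_k}\mid S_{k,d_k}\bigr)\le\delta.\tag{6.1}$$

Then

$$R\ge\frac{1-\mu}{\mu}-\epsilon.$$

The $S_{k,n}$ may be taken to be constant. Nothing is required of the other users' decoders.

**Corollary 6.3.** Fix $0<\mu<1$, and consider the schemes with $\mathrm{Dis}(X_{\mathbf d},Z_k;W_{d_k})=0$ for all $k$ and $\mathbf d$. These include all schemes whose decoders are equality tests. Their optimal average rate and their optimal worst-case rate both tend to $(1-\mu)/\mu$ as $\min(N,K)\to\infty$.

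*Proof.* The lower bound is Theorem 6.2. For the upper bound, use the scheme of [MN] with $t=\lfloor\mu K\rfloor$. It is linear, so Example 3.4 applies. Its rate is at most $(K-t)/(t+1)$, which tends to $(1-\mu)/\mu$. $\square$

### 6.2. Arbitrary Decoders, Balanced Caches

**Theorem 6.4.** For all $0<\alpha\le1$ and $\epsilon>0$ there are $B$ and $\delta>0$ such that the following holds. Consider a scheme with memory fraction $\mu$. Suppose there are disjoint non-empty sets of users $J_1,\dots,J_B$, with at most $\delta N$ users in all, such that

$$\operatorname*{avg}_{k\in J_b}I(Q;Z_k)\le\alpha\,I(Q;\mathbf W)+\delta N\tag{6.2}$$

for every $b$ and every random variable $Q$. Then $R\ge(1-\mu)/\alpha-\epsilon$.

**Corollary 6.5.** Fix a positive integer $s$. If any $s$ caches of a scheme with memory fraction $\mu$ are independent, then $R\ge s(1-\mu)-o(1)$ as $\min(N,K)\to\infty$. For $\mu=1/s$ the bound is $(1-\mu)/\mu-o(1)$.

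*Proof.* If $|J|=s$, independence gives

$$\sum_{k\in J}I(Q;Z_k)\le I\bigl(Q;(Z_k)_{k\in J}\bigr)\le I(Q;\mathbf W).$$

So (6.2) holds with $\alpha=1/s$ for any $B$ disjoint groups of $s$ users. $\square$

The general bound of [YMA2] estimates the entropy of $j$ caches by $j\mu N$, as though they were independent. Corollary 6.5 shows that when they really are independent, the rate in a large system is about twice that bound.

## 7. Proofs of the Main Theorems

We make the requested files public one group of users at a time. The signal has bounded entropy, so a typical group reveals almost nothing about it. For such a group, the files must be carried by information that the signal shares with the caches. The greedy inequality then bounds the entropy of the signal from below.

### 7.1. Proof of Theorem 6.2

We may assume that $R\le1/\mu$. Choose the constants in this order.

1. Take $L\ge2$ with $1/(\mu+3/L)\ge1/\mu-\epsilon/5$.
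2. Take $B\ge2$ with $L/(2\mu B)\le\epsilon/5$.
3. Take $0<\eta\le1/L^2$ with $L^2\eta/2\le\epsilon/5$ and $L(L+1)^{BL}\eta\le\epsilon/5$.
4. Let $K_0=K_0(L,B,\eta)$ be as in Theorem 5.1.
5. Take $N_0$ and $\delta$ with $K_0(1/N_0+\delta)\le\eta$ and $(2K_0+L^2)\delta\le\epsilon/5$.

Fix $K_0$ users satisfying (6.1). Given $\mathbf d$, write $X=X_{\mathbf d}$ and $T_k=(W_{d_k},S_{k,d_k})$.

**Step 1: deterministic witnesses.** For each of these users and each $\mathbf d$, choose a witness whose cost is within $\delta/2$ of the infimum.

Replace the scheme, the $S_{k,n}$ and the witnesses by $j$ independent copies, so that $F$ becomes $jF$. A tuple of witnesses is a witness, and all entropies measured in files are unchanged. The error $\tau$ in Lemma 3.8 tends to $0$ as $j\to\infty$. So we may assume that there are witnesses $V_k=V_{k,\mathbf d}\preceq\mathbf W$ with

$$\mathbb E_{\mathbf d}\bigl[H(V_k\mid X,T_k)+H(V_k\mid Z_k,T_k)\bigr]\le2\delta.\tag{7.1}$$

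**Step 2: the layers.** Apply Theorem 5.1 to the $K_0$ users, obtaining $J_1,\dots,J_B$ and $U_0,\dots,U_L$. These do not depend on $\mathbf d$. For $0\le r<L$ put

$$\theta_r=\alpha_r+\frac1L=\alpha_{r+1}+\frac2L.$$

Put $c_0=1/\theta_0$, and $c_r=1/\theta_r-1/\theta_{r-1}$ for $1\le r<L$. Then

$$c_r>0,\qquad\sum_rc_r=\frac L2,\qquad\sum_r\frac1{\theta_r}\le\frac{L^2}2.$$

For any numbers $a_0,\dots,a_L$ with $a_L=0$, summation by parts gives

$$\sum_{r=0}^{L-1}\frac{a_r-a_{r+1}}{\theta_r}=\sum_{r=0}^{L-1}c_ra_r.\tag{7.2}$$

Fix $b$, and put

$$u_{b,r}=\omega(U_r)-z_{J_b}(U_r),\qquad h_r=\omega(U_r)-\omega(U_{r+1}),\qquad y_r=z_{J_b}(U_r)-z_{J_b}(U_{r+1}).$$

We have $h_r\ge0$, $\sum_rh_r=1$ and $\sum_ry_r\le\mu$. The two claims of Theorem 5.1 give

$$\alpha_{r+1}h_r-\eta\le y_r\le\alpha_rh_r+\eta.$$

The left inequality yields

$$\sum_r\theta_rh_r\le\mu+2/L+L\eta\le\mu+3/L.$$

By Cauchy–Schwarz, $\sum_rh_r/\theta_r\ge1/(\mu+3/L)$. The right inequality yields $\sum_ry_r/\theta_r\le1+L^2\eta/2$. Hence, by (7.2),

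$$\sum_rc_ru_{b,r}=\sum_r\frac{h_r-y_r}{\theta_r}\ge\frac{1-\mu}{\mu}-\frac{2\epsilon}5.\tag{7.3}$$

**Step 3: revealing the requested files.** For each $\mathbf d$, apply Lemma 5.2 with $\ell=L$ and $P_b=(T_k)_{k\in J_b}$. The $P_b$ have total entropy at most $K_0(1+\delta N)\le\eta N$. So we may take $\sigma=\eta$, and then

$$\frac{L\xi}{2}=L(L+1)^{BL}\eta\le\frac\epsilon5.\tag{7.4}$$

We obtain contexts $C_b^r$, and we put $C_b^L=(C_b^{L-1},\mathbf W)$. The joint law of $(\mathbf W,C_{b-1}^r)$ depends only on the demands of the users in $J_1\cup\dots\cup J_{b-1}$.

Let $k\in J_b$ and $r<L$. Then $d_k$ is uniform and independent of those demands. For a fixed context $C=C_{b-1}^r$, subadditivity and Lemma 5.2(3) give

$$\frac1N\sum_{n=1}^NH(W_n\mid Z_k,C)\ge\frac{H(\mathbf W\mid Z_k,C)}N\ge\frac{H(\mathbf W\mid Z_k,U_r)}N-\xi.$$

Here we used $I(\mathbf W;C\mid Z_k,U_r)\le I(\mathbf W;C\mid U_r)$, which holds because $Z_k\preceq\mathbf W$. Averaging over $k\in J_b$, we get

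$$\mathbb E_{\mathbf d}\operatorname*{avg}_{k\in J_b}H(W_{d_k}\mid Z_k,C_{b-1}^r)\ge u_{b,r}-\xi.\tag{7.5}$$

**Step 4: the witnesses retain entropy.** Since $W_{d_k}\preceq C_b^r$, Lemma 3.7 gives

$$H(W_{d_k}\mid Z_k,C_{b-1}^r)\le I(X;V_k,C_b^r\mid C_{b-1}^r)\le I(X;C_b^r\mid C_{b-1}^r)+H(V_k\mid C_b^r).$$

For each $\mathbf d$ and $r$, the chain rule gives

$$\sum_{b=1}^BI(X;C_b^r\mid C_{b-1}^r)\le H(X).\tag{7.6}$$

Put $v_{b,r}=\operatorname{avg}_{k\in J_b}H(V_k\mid C_b^r)$. Combining the last two displays with (7.5),

$$\operatorname*{avg}_b\mathbb E_{\mathbf d}\,v_{b,r}\ge\operatorname*{avg}_bu_{b,r}-\xi-\frac RB.$$

Multiply by $c_r$ and sum over $r<L$. By (7.3), (7.4) and the choice of $B$,

$$\operatorname*{avg}_b\mathbb E_{\mathbf d}\sum_rc_rv_{b,r}\ge\frac{1-\mu}{\mu}-\frac{4\epsilon}5.\tag{7.7}$$

**Step 5: the greedy inequality.** Fix $b$ and $\mathbf d$. Apply Theorem 4.4 to the chain $C_b^0\preceq\dots\preceq C_b^L$, with $J=J_b$ and $Y=(X,(V_k)_{k\in J_b})$. Since $T_k\preceq C_b^0$ for $k\in J_b$,

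$$H(Y\mid C_b^0)\le H(X)+\sum_{k\in J_b}H(V_k\mid X,T_k),\qquad e\le\operatorname*{avg}_{k\in J_b}H(V_k\mid Z_k,T_k).$$

Take expectations over $\mathbf d$, and use (7.1), (7.2) and $v_{b,L}=0$:

$$R+2K_0\delta\ge\mathbb E_{\mathbf d}\sum_rc_rv_{b,r}-L^2\delta.$$

Finally, average over $b$. By (7.7) and the choice of $\delta$, we conclude that $R\ge(1-\mu)/\mu-\epsilon$. $\square$

### 7.2. Proof of Theorem 6.4

Let $B=L$ be a large integer. By (4.1), hypothesis (6.2) is condition (5.2) with $\ell=1$, $U_0$ constant, $\alpha_0=\alpha$ and $\eta=\delta$.

For each $\mathbf d$, apply Lemma 5.2 with $P_b=(W_{d_k})_{k\in J_b}$ and $\sigma=\delta$. This gives contexts $C_0\preceq\dots\preceq C_B$, with $\xi=2\delta(B+1)^B$. The argument for (7.5) gives

$$\mathbb E_{\mathbf d}\operatorname*{avg}_{k\in J_b}H(W_{d_k}\mid Z_k,C_{b-1})\ge1-\mu-\xi.$$

Write $X=X_{\mathbf d}$. For $k\in J_b$, decodability gives

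$$H(W_{d_k}\mid Z_k,C_{b-1})=I(X;W_{d_k}\mid Z_k,C_{b-1})\le I(X;C_b\mid C_{b-1})+I(X;Z_k\mid C_b).$$

By the stability of $C_b$, applied with $Q=X$, the last term has average at most $(\alpha+1/B)H(X)$ over $k\in J_b$. Now average over $b$ and $\mathbf d$, and use the chain rule as in (7.6):

$$1-\mu-\xi\le\Bigl(\alpha+\frac2B\Bigr)R.$$

Choose $B$ large in terms of $\alpha$ and $\epsilon$, and then $\delta$ small. $\square$

## 8. Concluding Remarks

The main open question is whether Theorem 6.2 holds without (6.1). The regularity theorem and the construction of stable contexts apply to every scheme. The hypothesis is needed only to add the contributions of different layers in Step 5. There we need the conclusion of Proposition 3.1, which Example 3.2 shows can fail. With a single layer there is nothing to add, which is why Theorem 6.4 has no hypothesis on the decoders.

It follows that a scheme improving on $(1-\mu)/\mu$ in the limit would need two features at once. Its caches would have to violate (6.2) with $\alpha=\mu$, so that some information about the library is stored more widely than average. Almost all of its decoders would also have to rely on mutual information that is far from common information. We do not know whether such a scheme exists.

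Our constants are very large. The proof gives a $K_0$ that is doubly exponential in a power of $1/(\mu\epsilon)$. It would be useful to have a version in which $\mu$ may tend to zero, subject only to $\mu K\to\infty$.

Finally, one can ask for the exact trade-off for fixed $K$ and $N\to\infty$ under the hypothesis of Corollary 6.3. This appears to require using the two directions of the array $C_b^r$ together. For subspaces that is possible, because two increasing chains are always coordinated [FT]. We have found no substitute for that theorem for general random variables.
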